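# Direct Local Pattern Sampling with a Single Random Integer

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Boley, Lucchese, Paurat, and Gärtner showed that itemsets can be sampled exactly in proportion to frequency, area, squared frequency, or discriminativity, after linear preprocessing for the first two measures and quadratic preprocessing for the other two. Their proof uses four two-step procedures. We obtain all four guarantees from one observation: if the subsets of a set $B$ are listed by a binary counter whose low bits stand for the items of $B\cap C$, then the subsets contained in $C$ come first. This gives direct access to a list in which the multiplicity of each pattern is proportional to its quality, so sampling amounts to drawing one position. The proof is self-contained and needs no conditional probabilities. The measure must not be identically zero, and running times refer to a random access machine that can draw exactly uniform integers.

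## 1. INTRODUCTION

Pattern sampling produces a prescribed number of random patterns, favoring those of high quality, without searching the pattern space. The basic result on exact sampling of itemsets is due to Boley et al. [2, Propositions 1–4]. This paper gives a simpler proof of it.

Consider a dataset $\mathcal D$ of $m$ records over $n$ items, with total size $\|\mathcal D\|$, and one of the four measures above, assumed not identically zero. Under the cost conventions of Section 2, which make those of [2] explicit, a single procedure

- returns $k$ independent patterns, each with probability exactly proportional to the measure;
- takes time $O(\|\mathcal D\|+k(n+\log m))$ for frequency and area, and time $O(m\|\mathcal D\|+k(n+\log m))$ for squared frequency and discriminativity.

The first bound is that of [2]. The second implies the bound $O(\|\mathcal D\|^2+k(n+\log^2 m))$ stated there.

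We first describe the idea and its sources. We then fix notation (Sec. 2), give the procedure and its proof (Sec. 3), compare it with earlier arguments (Sec. 4), and conclude (Sec. 5).

### 1.1 Pattern Sampling

To sample in proportion to an integer-valued measure $q$, one could write down each pattern $F$ exactly $q(F)$ times and pick a uniformly random entry. This is plainly correct, but the list can be exponentially long. It need not be written down, however, if the entry at any given position can be computed quickly. We show that, for each of the four measures, the list can be assembled from a few runs of a binary counter. An entry is then found by locating its run and reading the bits of the counter.

### 1.2 Related Work

The procedures of [2] draw a weighted record or pair of records, and then a pattern from a family associated with it. They go back to the method of Karp, Luby, and Madras [7] for DNF counting. We take from [2] the idea of expressing the measures as counts over records and pairs of records. Boley, Moens, and Gärtner [3] treat further distributions and use coupling from the past to avoid superlinear preprocessing. Later work often uses a general two-step scheme, in which the measure is a sum of local utilities and one supplies the total utility and a local sampler for each record; see [1, 5].

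The closest precedent for our approach is the reservoir sampler of Giacometti and Soulet [6], which addresses the subsets of a record through a binary index (see also the account in [5]). For plain frequency, our argument is essentially this idea applied to a static dataset. Sampling by random access to an implicit list is also standard, for instance for query answers [4], and the binary order of subsets is classical [8].

What we add is the choice of item order relative to a second set, and the observation that this one choice covers all four measures.

## 2. PRELIMINARIES

A **dataset** $\mathcal D$ is a multiset of $m\ge1$ **records**, each a subset of $E=\{1,\dots,n\}$, where $n\ge 1$. Its **size** is $\|\mathcal D\|=\sum_{D\in\mathcal D}|D|$. All counts respect multiplicities. A **pattern** is any set $F\subseteq E$, and $\mathcal D[F]$ is the multiset of records that contain $F$. The **support**, **area**, and **squared support** of $F$ are

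$$q_{\rm supp}(F)=|\mathcal D[F]|,\qquad q_{\rm area}(F)=|\mathcal D[F]|\,|F|,\qquad q^2_{\rm supp}(F)=|\mathcal D[F]|^2 .$$

If binary labels divide $\mathcal D$ into $\mathcal D_\oplus$ and $\mathcal D_\ominus$, the **discriminativity** of $F$ is

$$q_{\rm disc}(F)=|\mathcal D_\oplus[F]|\,\bigl(|\mathcal D_\ominus|-|\mathcal D_\ominus[F]|\bigr).$$

Frequency is support divided by $m$, so the two give the same distribution, as do their squares.

The **cost conventions** are as follows. Records are stored as lists of items. As in [2], a pass over the data costs $O(\|\mathcal D\|)$, that is, $m=O(\|\mathcal D\|)$. This is automatic if no record is empty; in general, replace $\|\mathcal D\|$ by $\|\mathcal D\|+m$. Arithmetic on weights, which have $O(n+\log m)$ bits, costs unit time. A uniform integer below a bound of that length can be drawn in time $O(n+\log m)$. The last two conventions are implicit in the weighted draws of [2], and Section 4.2 discusses how to relax them.

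## 3. SAMPLING ALGORITHM

### 3.1 Heads and Tails

Let $B,C\subseteq E$. Write the items of $B$ as $b_0,b_1,\dots,b_{|B|-1}$, **with those that belong to $C$ first**, keeping the stored order within each of the two groups. For $0\le t<2^{|B|}$ define

$$F_{B,C}(t)=\{\,b_i:\text{ bit } i \text{ of } t \text{ is } 1\,\},$$

where bit $0$ is the least significant. As $t$ increases, this lists every subset of $B$ once. The items outside $C$ correspond to the bits from position $|B\cap C|$ upward, so

$$F_{B,C}(t)\subseteq C\iff t<2^{|B\cap C|}. \tag{1}$$

The list therefore splits into two **segments**:

- the **head**, with counter range $[0,\,2^{|B\cap C|})$, lists the sets $F\subseteq B$ with $F\subseteq C$;
- the **tail**, with counter range $[2^{|B\cap C|},\,2^{|B|})$, lists the sets $F\subseteq B$ with $F\not\subseteq C$.

For example, $B=\{1,2,3\}$ and $C=\{2,3,4\}$ give the item order $2,3,1$ and the list

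$$\underbrace{\emptyset,\ \{2\},\ \{3\},\ \{2,3\}}_{\text{head}},\ \ \underbrace{\{1\},\ \{1,2\},\ \{1,3\},\ \{1,2,3\}}_{\text{tail}} .$$

### 3.2 The Four Measures

Each measure counts the segments of a suitable collection that contain the pattern. Table 1 gives the collections, and Algorithm 1 returns a random entry of their concatenation.

| measure | one segment for each | segment | contains $F$ if and only if |
|---|---|---|---|
| $q_{\rm supp}$ | $D\in\mathcal D$ | head of $(D,D)$ | $F\subseteq D$ |
| $q_{\rm area}$ | $D\in\mathcal D,\ e\in D$ | tail of $(D,D\setminus\{e\})$ | $F\subseteq D$ and $e\in F$ |
| $q^2_{\rm supp}$ | $D,D'\in\mathcal D$ | head of $(D,D')$ | $F\subseteq D$ and $F\subseteq D'$ |
| $q_{\rm disc}$ | $D\in\mathcal D_\oplus,\ D'\in\mathcal D_\ominus$ | tail of $(D,D')$ | $F\subseteq D$ and $F\not\subseteq D'$ |

**Table 1:** The segments for each measure. Pairs are ordered, and the last column follows from (1).

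---

**Algorithm 1** Sampling by Position

**Require:** dataset $\mathcal D$ and a measure $q$ from Table 1 that is not identically zero
**Returns:** a random pattern, distributed in proportion to $q$

*Once:* number the segments for $q$ as $1,\dots,J$. Let segment $j$ have the pair $(B_j,C_j)$ and the counter range $[\ell_j,h_j)$. Compute $S_0=0$ and $S_j=S_{j-1}+h_j-\ell_j$ for $j=1,\dots,J$.

1. **draw** $x$ uniformly from $\{0,\dots,S_J-1\}$
2. **find** the $j$ with $S_{j-1}\le x<S_j$ by binary search
3. **return** $F_{B_j,C_j}(\ell_j+x-S_{j-1})$

---

**THEOREM 1.** *Let $q$ be one of the four measures, not identically zero on the given dataset, and let $k\ge1$. Then $k$ independent runs of Algorithm 1 return $k$ independent patterns, each equal to $F$ with probability $q(F)/\sum_{G\subseteq E}q(G)$. Under the conventions of Section 2, the total worst-case time is*

- $O(\|\mathcal D\|+k(n+\log m))$ *for $q_{\rm supp}$ and $q_{\rm area}$;*
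- $O(m\|\mathcal D\|+k(n+\log m))$ *for $q^2_{\rm supp}$ and $q_{\rm disc}$.*

**PROOF.** *Distribution.* In each row of Table 1, the number of choices in the second column that satisfy the condition in the last column is $q(F)$, by the definition of $q$. No segment repeats a set, so $F$ occurs exactly $q(F)$ times in the concatenated list. Steps 2 and 3 return entry $x$ of this list, and $x$ is uniform.

*Time.* A segment is stored by reference to its records (and its item $e$), and its range depends only on $|B|$ and $|B\cap C|$. In the first two rows these numbers are $|D|$ or $|D|-1$. There are $m$ or $\|\mathcal D\|$ segments, so preprocessing takes time $O(\|\mathcal D\|)$. In the last two rows, compute $|D\cap D'|$ by marking the items of $D'$ in an array indexed by $E$, scanning $D$, and removing the marks. This costs $O(1+|D|+|D'|)$ per pair, and so $O(m\|\mathcal D\|)$ in total. The array is initialized once, in time $O(n)$.

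For each sample, step 1 takes time $O(n+\log m)$. Step 2 takes time $O(\log m+\log n)$, because $J\le m\max(m,n)$. Step 3 orders $B_j$ by the same marking method and reads at most $n$ bits, in time $O(n)$. □

Since $m=O(\|\mathcal D\|)$, Theorem 1 contains Propositions 1–4 of [2].

## 4. EVALUATION

The proof is now complete. This section compares it with earlier arguments and examines the cost conventions. We report no experiments, since the output distributions are those already studied in [2].

### 4.1 Comparison of the Proofs

The original arguments are short individually, but each of the four needs a weight formula, a sampler for the second step, and a calculation showing that the two fit together. The calculation is written out for frequency and discriminativity, and the other two cases are left to analogy. The general two-step scheme [1, 5] does the calculation once, but the weights and local samplers must still be supplied and justified for each measure.

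Equivalence (1) does all of this work. A weight is the length of a counter range, and the local sampler is replaced by reading bits. In particular, the following ingredients of [2] are no longer needed:

- **For area:** the identity $\sum_{F\subseteq D}|F|=|D|2^{|D|-1}$, the binomial coefficients used to draw a size, and the procedure for drawing a subset of that size.
- **For discriminativity:** the decomposition of a pattern into a nonempty subset of $D\setminus D'$ and a subset of $D\cap D'$, with a separate draw for each part.
- **For all measures:** the sum over the outcomes of the first step, and the cancellation of its weights against the probabilities of the second.

The only probabilistic fact that remains is that a uniform position in a list selects each value in proportion to its multiplicity.

The slightly sharper bound for the last two measures is incidental. A careful implementation of the procedures of [2] also attains it. The weighted and other variants mentioned informally in [2] are not part of its four propositions, and we do not treat them.

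### 4.2 Large Numbers and Random Bits

Unit-cost arithmetic on long numbers is only a convenience. Suppose that machine words have $W=\Omega(\log(\|\mathcal D\|+n))$ bits, so that $\log J=O(W)$. Sort the records by size in time $O(m+n)$, and number the segments so that $|B_j|$ is nondecreasing. Then $S_j\le j\,2^{|B_j|}$, so $S_j$ can be computed in time $O(1+|B_j|)$. These costs sum to the stated preprocessing bounds for every measure except area.

For area, store only the $m$ sums at the boundaries between records, which takes time $O(\|\mathcal D\|)$ by the same estimate. The segments of a record $D$ all have length $2^{|D|-1}$. Once binary search has found $D$, the quotient and remainder of the offset by this power of two give the item $e$ and the position in its tail.

Finally, each comparison in the binary search costs $O(1+n/W)$, so the search costs $O(\log J+n)$. The bounds of Theorem 1 therefore hold on this machine too.

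If only fair coins are available, step 1 can draw $\lceil\log_2 S_J\rceil$ bits and repeat until the result is below $S_J$. This needs fewer than two attempts on average. The distribution stays exact, and the time bounds hold in expectation. No exact sampler can have a worst-case bound in that setting: for the records $\{1\},\{2\},\{3\}$, frequency sampling must return $\{1\}$ with probability $1/6$, which is impossible with a bounded number of coin flips.

## 5. CONCLUSION

The four sampling guarantees of Boley et al. follow from one property of the binary order of subsets. When the items shared with a second set come first, the subsets inside that set form a head and the remaining subsets form a tail. Frequency and squared frequency count heads, while area and discriminativity count tails. In every case, a pattern is sampled by drawing one position in the concatenated list.
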